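# Noisy Diagnosis without Repeatable Tests

Claude

*Autonomous unpublished manuscript*

**Count Trees, Attainable Decisions, and the Comparison of Access Rules**

## Abstract

Reading a sensor may drain a battery, heat a component, or lock out another sensor. A recent law-oracle theorem describes the decisions attainable in noisy diagnosis when availability depends only on the set of tests already used and every used test can be repeated freely. We remove both assumptions. The test library is finite, and availability may be any function of the controller's past actions, with unbounded memory and no computability requirement.

Every such rule is equivalent to one finite tree labelled by finite or infinite reading counts. The tree does not depend on the statistical model. The closure of the attainable terminal channels equals the channel set of an oracle on this tree, for arbitrary hidden-state spaces and standard Borel readings. In finite models this set is always a polytope.

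The smallest such tree is a complete invariant. One rule is at least as useful as another in every decision problem exactly when a count-dominating map exists between their trees. Reliable diagnosis depends only on whether each count is zero, positive and finite, or infinite. We also give two-sided error bounds that are uniform over access rules, and we compute the tree for systems with replenishable resources. The polytope conclusion fails if the library is infinite or if access reacts to readings or to chance.

**Status.** The proofs use Kruskal's tree theorem and standard facts from combinatorics, probability, and functional analysis. They do not rely on computation.

**Contents**

1. Reliable diagnosis without free repetition
2. Earlier work and the extent of the improvement
3. A contract for general access
4. Every access rule has a finite count tree
5. Count oracles and attainable decisions
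6. When one access rule is better than another
7. Reliable labels and finite budgets
8. Computing the tree from resource rules
9. Conclusions and remaining limits

Appendix A. Where the assumptions are needed

## 1 Reliable diagnosis without free repetition

Consider a controller that charges a battery, seals it, and then spends one unit on each reading. No execution contains infinitely many readings. The controller can still reach any prescribed accuracy by charging for long enough. Now add a second sensor that needs a reagent, a heater that converts one resource into another, and a latch that must be set before the heater starts. It is no longer clear which tests count as repeatable, or what can be known when the latch is set.

The working paper *Causal Self-Diagnosis with Noisy Tests* [4] settles a simpler case. There, a predicate $A(J,e)$ decides whether test $e$ is available after the set $J$ has been used. A used test can always be repeated, with no effect on access. Hidden states and alphabets are finite. Its Theorems 6.1 and 6.2 replace each test by an oracle for its response law, and identify the closure of the attainable decision channels with a polytope. Sections 6.4 and 14.3 of that paper place per-reading depletion and heating outside these theorems.

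We show that a finite oracle description exists for every rule under which access is determined by past actions. The oracle supplies the laws of some tests and fixed numbers of readings of others, in an order recorded by a finite tree. This is Theorem 5.2, the main result. Theorem 6.1 shows that the tree also determines exactly when one apparatus is statistically better than another. Theorem 7.1 gives the corresponding reliability criterion, with error bounds.

## 2 Earlier work and the extent of the improvement

The closest result is [4, Theorems 6.1 and 6.2]. We take from it the law oracle, the use of one random tape under all hidden states, and decoding by repetition. Decoding by repetition is classical [8].

Multiple-environment Markov decision processes also have a fixed hidden state. Chatterjee, Doyen, Raskin, and Sankur decide whether their value is one [6]. Bordais and Raskin approximate Bayes and minimax values in exponential space [3]. These models have finitely many observable states and allow random transitions. We allow infinitely many apparatus states, require deterministic apparatus moves, and obtain the exact set of limiting channels. Neither class contains the other. Precedence constraints appear in sequential allocation [5]. Guo and Wang treat resource depletion, with an exact recursion for deterministic diagnostic graphs and a planning method for noisy ones [11].

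Blackwell's comparison of experiments [2] has sequential and controlled versions [10, 7, 18]. They compare given observation laws. Section 6 compares access rules over all observation laws at once. Its necessity proof uses the additive secret-sharing scheme of Ito, Saito, and Nishizeki [14].

The order-theoretic tools are established. Finiteness comes from Kruskal's theorem [16]. Ideals of trees under embedding have finite descriptions, due to Robertson, Seymour, and Thomas and developed in [17, 9, 1]. Our order is a form of the homomorphism preorder on labelled trees [19]. Theorem 4.3 is a description of this kind for monotone count labels, and we prove it directly. We also use the sequence form of a game [20], the standard uniqueness argument for cores [13], and the Karp–Miller tree [15]. Coverability constructions have previously been used to compute downward closures of word languages [12].

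The contribution is the exact oracle theorem for unrestricted action-dependent access, together with the statistical classification of such rules. We know of no earlier version of either statement.

## 3 A contract for general access

Fix a nonempty finite library $\mathcal E$ of $m$ tests.

**Definition 3.1.** An *access system* $\mathsf A$ consists of a set of apparatus states, an initial state, and at most countably many moves out of each state. A move has one successor state. It either executes one test or is silent. A *run* is a finite sequence of moves from the initial state. The controller chooses the moves and may stop at any time.

Silent moves represent waiting, recharging, or setting a latch. The moves do not depend on the hidden state or on the readings. Every prefix-closed set of test sequences defines an access system.

A *model* consists of a probability space $(H,\pi)$ and, for each test, a Markov kernel $K_e$ from $H$ to a standard Borel space $\mathcal Y_e$. Given $h$, the readings $Y_{e,i}$ are independent with laws $K_e(\cdot\mid h)$. The $i$th execution of $e$ returns $Y_{e,i}$. Unknown noise parameters may be included in $h$. A model is *finite* if $H$ and all $\mathcal Y_e$ are finite and $\pi$ is positive. Kernel entries may vanish.

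A *policy* selects moves and a report from a nonempty finite set $\mathcal D$. Its choices are measurable functions of its history and an independent uniform variable $U$. Its *terminal channel* is $Q(d\mid h)=\mathbb P_h(\text{report }d)$. We identify channels that agree $\pi$-almost everywhere and use the distance

$$
\|Q-Q'\|=\int_H\|Q(\cdot\mid h)-Q'(\cdot\mid h)\|_{\rm TV}\,\pi(dh).
$$

In finite models this is equivalent to the worst-state distance of [4]. If two policies give different reports with probability at most $\epsilon$, their channels are within $\epsilon$.

A policy is *finite* if it uses only finitely many runs. Write $\mathcal Q(\mathsf A)$ for the set of channels of finite policies.

There are countably many runs. Hence an almost surely terminating policy stays inside some finite prefix-closed set of runs with probability at least $1-\epsilon$. Stopping it before it leaves that set gives a finite policy. Thus finite, bounded, and almost surely terminating policies all have the same channel closure $\overline{\mathcal Q(\mathsf A)}$.

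## 4 Every access rule has a finite count tree

### 4.1 Counts and domination

Put $\mathbb N=\{0,1,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. Vectors are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$.

All trees below are rooted and carry labels $c(v)\in\overline{\mathbb N}^{\mathcal E}$ that never decrease away from the root. We write $u\preceq v$ when $u$ equals $v$ or is an ancestor of $v$. The subtree at $v$ is $T_v$. Three kinds of tree occur.

- The *run tree* $R(\mathsf A)$ has the runs as nodes. A label counts the executions of each test.
- A *count tree* has finitely many nodes.
- A *plan* is a count tree with no infinite entries.

Capping every entry of a count tree $T$ at an integer $k$ gives the plan $T\wedge k$.

**Definition 4.1.** Write $S\le T$ if some map $\phi$ from the nodes of $S$ to those of $T$ satisfies

$$
u\preceq v\ \Longrightarrow\ \phi(u)\preceq\phi(v),
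\qquad c(u)\le c(\phi(u)).
$$

The map need not be injective or preserve the root. Let $I(T)$ be the set of plans $t\le T$. A count tree $T$ *represents* $\mathsf A$ if $I(T)=I(R(\mathsf A))$.

We use two operations. The tree $T^n$ is obtained by replacing each label $c(v)$ with $c(v)\vee n$. The tree $[T_1,\dots,T_r]$ has a new root labelled zero with the listed subtrees, where $r=0$ is allowed. The definitions give

$$
T\le T^n,\qquad (T^n)^{n'}=T^{n\vee n'},\qquad S\le T\ \Longrightarrow\ S^n\le T^n .
$$

If every $T_j\le T$, then $[T_1,\dots,T_r]\le T$: send the new root to the root of $T$.

A *downset* is a set of plans closed downward under $\le$. An *ideal* is a nonempty downset that contains $[s,t]$ whenever it contains $s$ and $t$. Finitely many members $t_1,\dots,t_r$ of an ideal have an upper bound in it, so the ideal contains $[t_1,\dots,t_r]$. Every $I(T)$ is an ideal, even when $T$ is infinite.

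**Lemma 4.2.**

(a) *Every infinite sequence of count trees has indices $i<j$ with $T_i\le T_j$.*

(b) *There is no infinite strictly decreasing chain of downsets.*

(c) *Every downset is a finite union of ideals.*

*Proof.* A quasi-order is a well-quasi-order if every infinite sequence contains an earlier term below a later one. By Dickson's lemma, $\overline{\mathbb N}^{\mathcal E}$ is one. Kruskal's theorem [16] states that finite rooted trees with well-quasi-ordered labels are well-quasi-ordered by injective maps that preserve nearest common ancestors and do not decrease labels. Such maps satisfy Definition 4.1. This proves (a).

Given a strictly decreasing chain $(D_i)$, choose $t_i\in D_i\setminus D_{i+1}$. A relation $t_i\le t_j$ with $i<j$ would put $t_i$ in $D_{i+1}$. This contradicts (a) and proves (b).

If (c) fails, (b) provides a minimal counterexample $D$. It is nonempty and is not an ideal. Choose $s,t\in D$ with $[s,t]\notin D$. No member of $D$ lies above both $s$ and $t$. Therefore

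$$
D=\{u\in D:s\not\le u\}\cup\{u\in D:t\not\le u\}.
$$

Both sets are strictly smaller downsets, and hence finite unions of ideals. This is a contradiction. □

### 4.2 The finite representation

**Theorem 4.3 (Finite normal form).** *Every ideal equals $I(T)$ for some count tree $T$. In particular, every access system is represented by a count tree.*

*Proof.* We argue by induction on ideals under inclusion, which Lemma 4.2(b) permits. Let $I$ be an ideal and assume the claim for all smaller ideals.

*The root.* Consider the counts that can be collected in advance without sacrificing any plan:

$$
N=\{n\in\mathbb N^{\mathcal E}: t^n\in I\text{ for every }t\in I\}.
$$

This set contains zero and is closed downward. It is closed under $\vee$ because $(t^n)^{n'}=t^{n\vee n'}$. Let $a\in\overline{\mathbb N}^{\mathcal E}$ be its coordinatewise supremum.

Every finite vector $n\le a$ belongs to $N$. Indeed, for each $e$ choose a member of $N$ whose $e$ coordinate is at least $n_e$, and take the maximum of these $m$ vectors.

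*The subtrees.* For each $e$ with $a_e<\infty$, let $n^{(e)}$ have entry $a_e+1$ at $e$ and zero elsewhere. Put

$$
D_e=\{t:t^{n^{(e)}}\in I\}.
$$

This is a downset contained in $I$. The inclusion is strict because $n^{(e)}\notin N$.

Decompose each $D_e$ into finitely many ideals, and list all of these as $I_1,\dots,I_r$. Each is strictly smaller than $I$, so $I_j=I(T_j)$ for a count tree $T_j$. Define

$$
T=[T_1,\dots,T_r]^a .
$$

*The inclusion $I(T)\subseteq I$.* A plan below $T$ is below $T\wedge k$ for some $k$. By distributivity,

$$
T\wedge k=[T_1\wedge k,\dots,T_r\wedge k]^{a\wedge k}.
$$

Each $T_j\wedge k$ belongs to $I$, so the bracketed tree does too. Since $a\wedge k\in N$, we obtain $T\wedge k\in I$.

*The inclusion $I\subseteq I(T)$.* Let $t\in I$. Its nodes with labels at most $a$ form a set closed under ancestors. Send all of them to the root of $T$.

Let $v$ be a $\preceq$-minimal remaining node. Then $c_e(v)>a_e$ for some $e$. Since labels are monotone, $(t_v)^{n^{(e)}}=t_v\le t$. Hence $t_v\in D_e$, and so $t_v\le T_j$ for some $j$. Map $t_v$ into the corresponding subtree of $T$. Together these maps show $t\le T$. □

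## 5 Count oracles and attainable decisions

### 5.1 The oracle

For a count vector $n$, write $Y_n=(Y_{e,i}:i\le n_e)$. Given a count tree $T$, choose $b\in\mathbb N$ at least as large as each of its finite entries. At node $v$ the oracle supplies

$$
Z_v=\Big(Y_{c(v)\wedge b},\ \big(K_e(\cdot\mid h)\big)_{e:\,c_e(v)=\infty}\Big).
$$

Thus a finite entry supplies that many readings, and an infinite entry supplies the response law together with $b$ readings. If $u\preceq v$, then $Z_v$ determines $Z_u$.

An *oracle policy* walks from the root to a leaf and then reports. Its choice at $v$ is a measurable function of $(U,Z_v)$. Let $\mathcal P(T)$ be the set of resulting channels. The proof of Theorem 5.2 shows that this set does not depend on $b$. On a plan, $Z_v$ is simply $Y_{c(v)}$.

**Lemma 5.1.** *If $s\le t$ are plans, then $\mathcal P(s)\subseteq\mathcal P(t)$. If $T$ represents $\mathsf A$, then*

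$$
\mathcal Q(\mathsf A)=\bigcup_{k}\mathcal P(T\wedge k). \tag{1}
$$

*Proof.* Let $\phi$ witness $s\le R$, where $R$ is a plan or a run tree. Whenever a policy on $s$ enters $u$, walk in $R$ to $\phi(u)$. This is possible because $\phi$ preserves order. The readings $Y_{c(u)}$ are then available, so the next choice can be copied. If $R$ is a plan, postpone the report until a leaf is reached. The two policies give the same report at every sample point.

This proves the first claim and shows that $\mathcal P(s)\subseteq\mathcal Q(\mathsf A)$ for $s\in I(R(\mathsf A))$. Conversely, the runs of a finite policy form a plan in $I(R(\mathsf A))=I(T)$. That plan lies below some $T\wedge k$. □

### 5.2 The terminal channels

**Theorem 5.2 (Terminal channels under general access).** *For every access system $\mathsf A$ there is a count tree $T$, depending only on $\mathsf A$, such that for every model and every finite report set,*

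$$
\overline{\mathcal Q(\mathsf A)}=\mathcal P(T).
$$

*Any tree representing $\mathsf A$ has this property. In a finite model, $\mathcal P(T)$ is the convex hull of the finitely many channels of deterministic oracle policies.*

*Proof.* By Theorem 4.3 and (1), it suffices for the equality to prove, for every count tree,

$$
\mathcal P(T)=\overline{\bigcup_k\mathcal P(T\wedge k)}. \tag{2}
$$

*The oracle simulates every truncation.* Split $U$ into independent uniforms $U'$ and $U_{e,i}$. Since $\mathcal Y_e$ is standard Borel, there is a measurable sampler $\Psi_e$ such that $\Psi_e(\mu,U_{e,i})$ has law $\mu$. Put

$$
\widetilde Y_{e,i}=
\begin{cases}
Y_{e,i},& i\le b,\\
\Psi_e(K_e(\cdot\mid h),U_{e,i}),& i>b.
\end{cases}
$$

Given $h$, the pair $(U',\widetilde Y)$ has the law of $(U,Y)$. Any entry of $T$ greater than $b$ is infinite, so $\widetilde Y_{c(v)}$ is a function of $(U,Z_v)$. Running a policy for $T\wedge k$ on $(U',\widetilde Y)$ therefore gives an oracle policy with the same channel.

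*Truncations approximate the oracle.* Apply the strong law to each set in a countable algebra generating the Borel sets of $\mathcal Y_e$. It shows that $K_e(\cdot\mid h)$ is measurable, up to null sets, with respect to $(Y_{e,i})_{i\ge1}$.

An oracle choice at $v$ is thus a finite-valued variable that is measurable, up to null sets, with respect to

$$
\sigma(U,Y_{c(v)})=\sigma\Big(\bigcup_k\sigma(U,Y_{c(v)\wedge k})\Big).
$$

By martingale convergence, it agrees with a function of $(U,Y_{c(v)\wedge k})$ outside an event whose probability tends to zero. Make this replacement at each of the finitely many nodes. The resulting policies on $T\wedge k$ give the oracle's report with probability tending to one.

*The oracle set is closed.* Give each leaf one additional child for each report. For an oracle policy, let $x_w$ be the conditional probability of visiting $w$ given $(h,Y)$. For every original node $v$ and every child $w$ of $v$,

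$$
x_{\rm root}=1,\qquad x_w\ge0,\qquad
\sum_{w'\text{ child of }v}x_{w'}=x_v,\qquad
x_w\text{ is }\sigma(Z_v)\text{-measurable}. \tag{3}
$$

The last condition holds because a visit to $w$ is determined by $(U,Z_v)$ and $U$ is independent of $(h,Y)$.

Conversely, any solution of (3) is realized by choosing $w$ with probability $x_w/x_v$, and arbitrarily when $x_v=0$. This ratio is a function of $Z_v$.

The solutions of (3) form a bounded, closed, convex subset of a finite power of $L^2$. They therefore form a weakly compact set. The entry $Q(d\mid h)$ is the conditional expectation, given $h$, of the sum of $x_w$ over the children that report $d$. This defines a bounded linear map into $L^1(\pi)^{\mathcal D}$. Its image $\mathcal P(T)$ is weakly compact and hence norm closed. Equation (2) follows.

Finally, in a finite model each $Z_v$ takes finitely many values, so there are finitely many deterministic oracle policies. Conditioning on $U$ expresses every oracle channel as a mixture of their channels. Every such mixture can be implemented. □

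Theorem 6.2 of [4] is a special case. Take the tree of legal sequences of distinct tests, with entry $\infty$ for each test used and zero for the others. Sending a run to its sequence of first uses gives $R(\mathsf A)\le T$. Repeating each test $k$ times gives $T\wedge k\le R(\mathsf A)$. With $b=0$, our oracle is the law oracle.

**Example 5.3 (Legal sequences do not determine the value).** Consider the latch of [4]. The hidden state is a uniform pair of bits $(\beta,\gamma)$, and the label is $\gamma$. A guide test has nominal value $\beta$. Test $e_i$ has nominal value $\gamma$ if $\beta=i$ and zero otherwise. Using one of $e_0,e_1$ blocks the other. Each reading is flipped with probability $0.1$.

Suppose a cartridge allows only five guide readings. The count tree has root $(5,0,0)$ and leaves $(5,\infty,0)$ and $(5,0,\infty)$. At leaf $i$ it is optimal to report the nominal value of $e_i$. The resulting error is half the probability that $i\ne\beta$. Majority choice at the root gives the optimal limiting error $0.00428$.

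Now require the latch to be set by a silent move before any reading. The executable test sequences are unchanged. The root label becomes zero, and the optimal error becomes $1/4$.

**Corollary 5.4.** *Fix a finite model and a real loss, and consider either the limiting Bayes risk or the limiting minimax risk.*

(a) *For every access system the risk is the value of a finite linear program. It is rational if the model and loss are rational.*

(b) *For each threshold there are finitely many count trees $B_1,\dots,B_r$ such that a system represented by $T$ has risk at most that threshold exactly when some $B_i\le T$.*

(c) *The risks of all access systems contain no infinite strictly increasing sequence.*

*Proof.* For (a), optimize over mixtures of deterministic oracle policies. Their channel entries are finite sums of products of kernel entries.

By Lemma 5.1 and (2), $S\le T$ implies $\mathcal P(S)\subseteq\mathcal P(T)$. Risk is therefore nonincreasing along $\le$. By Lemma 4.2(a), every upward-closed set of count trees is generated by finitely many members, which gives (b). The same lemma gives (c). □

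## 6 When one access rule is better than another

Domination between trees gives a way to simulate one apparatus with another. The next theorem shows that whenever this simulation is unavailable, some finite diagnostic problem detects the failure.

**Theorem 6.1 (Comparison of access rules).** *For count trees $S$ and $T$ over the same library, the following are equivalent.*

(a) *$S\le T$.*

(b) *$\mathcal P(S)\subseteq\mathcal P(T)$ for every model and report set.*

(c) *For every binary label in every finite model, the least Bayes error on $T$ is at most that on $S$.*

*Proof.* We showed that (a) implies (b) in the proof of Corollary 5.4, and (b) implies (c). Suppose $S\not\le T$.

Choose $k\ge1$ greater than every finite entry of $T$, and put $s=S\wedge k$. Then $s\not\le T$, since a map witnessing $s\le T$ would also witness $S\le T$.

For any tree $t$, we will use the following observation:

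$$
s_v\not\le t_u\text{ and }c(v)\le c(u)
\quad\Longrightarrow\quad
s_{v'}\not\le t_u\text{ for some child }v'\text{ of }v. \tag{4}
$$

Otherwise we could send $v$ to $u$ and combine the maps for its children. While the root of $s$ is labelled zero, (4) lets us replace $s$ by a proper subtree. We may therefore assume that all labels of $s$ are nonzero, with $s\le S$ and $s\not\le T$.

*The label.* Let $g_v$ be the number of children of $v\in s$, except that $g_v=2$ at a leaf. For each $e$ with $c_e(v)>0$, draw an independent uniform *key* $\kappa_{v,e}\in\mathbb Z/g_v\mathbb Z$. Define the *pointer* $\sigma_v=\sum_e\kappa_{v,e}$.

At an internal node the pointer selects a child. Follow the pointers from the root to a leaf. The pointer at that leaf is the binary label. Let $M$ be the number of possible key vectors.

*The readings.* Choose an integer $q>Mmk^2$. For each key $\kappa_{v,e}$ and each $B\subseteq\{1,\dots,q\}$ of size $c_e(v)$, independently draw *shares* $(\xi_{v,e,B,i})_{i\in B}$ in $\mathbb Z/g_v\mathbb Z$, uniformly subject to

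$$
\sum_{i\in B}\xi_{v,e,B,i}=\kappa_{v,e}.
$$

The hidden state is the list of keys and shares. A reading of $e$ returns a fresh uniform index $i\in\{1,\dots,q\}$ and all shares carrying that test and that index. This is a finite model.

*Small error on $S$.* Except with probability at most $mk^2/q$, the first $k$ indices of each test are distinct. A controller at $v\in s$ then holds a complete set of shares for every key of $v$, and can follow the pointer. Its error is at most $mk^2/q<1/M$.

*A common tape for $T$.* By (2), it remains to show that every policy on a truncation $t=T\wedge j$ has error at least $1/M$. Note that $s\not\le t$.

Draw a tape independently of the keys. It contains $U$, the index sequences, and an independent uniform value for every share. Almost surely each index occurs in each sequence. For each $(v,e,B)$, find the member of $B$ whose first appearance in the sequence for $e$ is latest. Overwrite its share so that the required sum holds.

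Given $U$, the indices, and the keys, the shares have the prescribed law. This construction therefore reproduces the model. An overwritten share cannot appear before reading number $c_e(v)$.

Call $\kappa_{v,e}$ *open* at $u\in t$ if $c_e(v)\le c_e(u)$. Once the tape is fixed, the policy's choice at $u$ depends only on the keys open there.

*A wrong answer on every tape.* Fix the tape and assign the keys as they open. We keep a marker $v\in s$. Whenever the policy arrives at a node $u$, the following will hold:

- the pointers already assigned lead from the root of $s$ to $v$;
- $s_v\not\le t_u$;
- every node of $s_v$ has an unassigned key.

These conditions hold initially, with both nodes at their roots.

On arrival at $u$, repeat the following step while $c(v)\le c(u)$. Choose a child $v'$ as in (4). All keys of $v$ are open, and at least one is unassigned. Assign the unassigned ones so that $\sigma_v$ selects $v'$, and move the marker to $v'$.

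Since $s$ is finite, this loop ends with $c_e(v)>c_e(u)$ for some $e$. Assign all other open keys arbitrarily. By monotonicity of labels, the $e$ key of every node of $s_v$ is still closed and unassigned.

The policy's choice at $u$ is now determined. If it moves to a child $u'$, then $s_v\not\le t_{u'}$ and the three conditions persist. If it reports, assign the remaining keys so that the pointer at every leaf of $s_v$ differs from the report. The report is then wrong.

Thus almost every tape fails for at least one of the $M$ equally likely key vectors. The Bayes error on $T$ is at least $1/M$, and (c) fails. □

The separating model can be given positive kernels. Replace each reading by a uniform symbol with a small probability $\epsilon$. A policy could add this noise itself, so the lower bound persists. The upper bound grows by at most $mk\epsilon$.

**Corollary 6.2 (Complete invariant).** *Each access system has a representing tree with the fewest nodes, unique up to labelled isomorphism. Two systems have the same channel closure in all models exactly when these trees are isomorphic. Every access system is equivalent in this sense to one with finitely many apparatus states.*

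*Proof.* The first step of the preceding proof shows that $I(S)\subseteq I(T)$ is equivalent to $S\le T$.

Let $T$ be a smallest representative, and let $\theta$ witness $T\le T$. The image of $\theta$, with the induced order, is a count tree equivalent to $T$. By minimality, $\theta$ is a permutation.

Now let $\phi:S\to T$ and $\psi:T\to S$ be witnessing maps between smallest representatives. Both compositions are permutations, so $\phi$ is bijective. Some power $(\psi\phi)^j$ with $j\ge1$ is the identity. Hence $\phi^{-1}=(\psi\phi)^{j-1}\psi$ is also a witnessing map, and $\phi$ is a labelled isomorphism. The second claim now follows from Theorems 5.2 and 6.1.

For the last claim, build one state for each node of $T$, with a loop for each test whose count is infinite there. Connect each parent to each child by a separate path. The path begins silently and then executes the increments in those counts that are finite at the child. Connect an initial state with zero counts to the root in the same way. The run tree of this system lies below $T$ and above every $T\wedge k$. □

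## 7 Reliable labels and finite budgets

Fix a finite model and a label $\ell:H\to\mathcal D$. Define

$$
\operatorname{err}(\mathsf A)=\inf_{Q\in\mathcal Q(\mathsf A)}\max_h\big(1-Q(\ell(h)\mid h)\big).
$$

The label is reliably acquirable, in the sense of [4], when this number is zero.

A *certificate* is a count tree with entries in $\{0,1,\infty\}$ on which some oracle policy has zero error. Taking $b=1$ shows that this property depends only on which symbols are possible and which response laws coincide.

Let $T^\flat$ be obtained from $T$ by replacing each positive finite entry with one. Define the *repetition depth*

$$
\nu(\mathsf A)=\sup\{k\ge1: W\wedge k\le R(\mathsf A)\text{ for some certificate }W\},
$$

with value zero if the set is empty.

Let $p$ be the smallest positive kernel entry. Let $\rho<1$ be the largest affinity $\sum_y\sqrt{\mu(y)\mu'(y)}$ between distinct response laws of one test. Put $\rho=0$ if there is no such pair, and use $0^0=1$.

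**Theorem 7.1 (Reliability and uniform error bounds).** *Let $T$ represent $\mathsf A$. Then*

$$
\operatorname{err}(\mathsf A)=0
\iff \nu(\mathsf A)=\infty
\iff T^\flat\text{ is a certificate}.
$$

*If $\nu=\nu(\mathsf A)$ is finite, then*

$$
\frac{p^{m\nu}}{|H|}\le\operatorname{err}(\mathsf A)\le m|H|\rho^{\nu}. \tag{5}
$$

*Proof.* Suppose $W\wedge k\le R(\mathsf A)$ for a certificate $W$ and some $k\ge1$. Take a zero-error oracle policy on $W$ with $b=1$, extended arbitrarily to inconsistent data. Replace each revealed law by its maximum-likelihood estimate from the first $k$ readings.

The probability that a given wrong law has likelihood at least that of the true law is at most $\rho^k$. To see this, bound the true likelihood on that event by the geometric mean of the two likelihoods, and sum. A union bound and Lemma 5.1 give

$$
\operatorname{err}(\mathsf A)\le m|H|\rho^k. \tag{6}
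$$

For $k=0$ this bound is trivial.

For the lower bound, fix $j\ge0$. Form $T^{[j]}$ by keeping zero entries, replacing entries in $\{1,\dots,j\}$ with one, and replacing larger entries with $\infty$. We claim that

$$
T^{[j]}\text{ is not a certificate}
\quad\Longrightarrow\quad
\operatorname{err}(\mathsf A)\ge p^{mj}/|H|. \tag{7}
$$

By (1), it suffices to consider a policy on some $T\wedge k$. Draw a tape containing $U$ and, for each test and each of its distinct laws, an independent i.i.d. sequence from that law.

A *constant prefix* for $h$ is an $\mathcal E\times j$ array whose row $e$ repeats one symbol of positive $K_e(\cdot\mid h)$-probability. When $j=0$ there is only the empty array. For a state $h$ and a constant prefix $y$, run the policy with its first $j$ readings of each test taken from $y$. Take later readings from the tape sequence for $K_e(\cdot\mid h)$. Let $F_{h,y}$ be the set of tapes on which the report is wrong.

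Each constant prefix has probability at least $p^{mj}$ under $h$. Hence

$$
\mathbb P_h(\text{error})\ge p^{mj}\sum_y\mathbb P(F_{h,y}).
$$

For a fixed tape, the choice at $v$ depends only on the repeated symbols of tests with $c_e(v)\ge1$ and the laws of tests with $c_e(v)>j$. Using the first reading as the repeated symbol, the tape therefore defines an oracle policy on $T^{[j]}$ with $b=1$.

If that tree is not a certificate, this policy errs on some possible data. Thus every tape belongs to some $F_{h,y}$. Summing the last inequality over $h$ proves (7).

The identity map gives $T^{[j]}\wedge(j+1)\le T$. If $\nu$ is finite, $T^{[\nu]}$ is therefore not a certificate, and (6) and (7) give (5).

If $T^\flat$ is a certificate, then $T^\flat\le T$ gives $\nu=\infty$. This in turn gives zero error by (6). Finally, $T^{[j]}=T^\flat$ for large $j$, so zero error and (7) force $T^\flat$ to be a certificate. □

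The constants in (5) depend only on the model. Restricting an access system to a horizon or a cost budget produces another access system, so the bounds hold at every budget. Whatever the cooling or recharge schedule, the decay of the error is governed by the growth of the repetition depth.

## 8 Computing the tree from resource rules

The representing tree cannot be computed from an arbitrary program for the apparatus. A system may simulate a Turing machine by silent moves and unlock its only test if the machine halts. Its tree has a nonzero entry exactly when halting occurs. For ordinary resource bookkeeping, however, the tree is computable.

A *resource system* has finitely many modes, finitely many stocks with values in $\mathbb N$, and finitely many rules. A rule specifies a source mode, a target mode, an integer change in the stocks, and at most one test. It is enabled in its source mode when the stocks remain nonnegative. Rules may consume, produce, or convert resources.

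Append the $m$ reading counts to the stock vector. A *configuration* is a mode together with this vector. Comparisons between configurations require equal modes.

Build the following version of the Karp–Miller tree, using $\infty+z=\infty$. The root carries the initial configuration. A node whose configuration equals that of a proper ancestor is not expanded. Every other node has one child for each enabled rule.

Let $x'$ be the result of applying the rule. Suppose some proper ancestor $w$ of the child has $x(w)\le x'$, with strict inequality in a coordinate that is finite in $x'$. Then choose one such $w$ and give the child the configuration

$$
x(w)+\infty\cdot\mathbf 1_B,\qquad B=\{i:x_i(w)<x'_i\}. \tag{8}
$$

Otherwise give it $x'$. Finally, let $T$ retain only the reading counts as labels.

**Proposition 8.1.** *This construction terminates, and $T$ represents the resource system. For rational finite models and losses, the channel polytope and the limiting Bayes and minimax risks are therefore exactly computable.*

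*Proof.* On an infinite branch, the set of infinite coordinates would eventually be constant. Dickson's lemma would then give two later nodes $w\prec u$ with $x(w)\le x(u)$. Equality would end the branch. Strict inequality would have created another infinite coordinate. Since branching is finite, the tree is finite.

To prove $R(\mathsf A)\le T$, follow a run through the tree, jumping from an unexpanded node to its equal ancestor when necessary. The current node dominates the configuration of the run. Send the run to the first node, on the path from the root to the current node, that has the current node's reading counts. A jump does not change this image, and a step can only move it to a descendant. The map satisfies Definition 4.1.

For the converse, write $x\leadsto x'$ if the following holds: for every $j$ there is $j'$ such that each finite configuration at least $x\wedge j'$ can reach one at least $x'\wedge j$.

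This relation is transitive. It holds when $x'\le x$, and when $x'$ results from a rule enabled at $x$. It is preserved by adding the same finite nonnegative vector to both sides, because surplus stock disables no rule.

We show by induction on depth that $x(u)\leadsto x(u')$ for every edge from $u$ to a child $u'$. Only case (8) needs an argument. There,

$$
x(w)\leadsto x(u)\leadsto x'\ge x(w)+\mathbf 1_B .
$$

Adding $\mathbf 1_B$ and iterating gives $x(w)\leadsto x(w)+j\mathbf 1_B$ for every $j$. Hence $x(w)\leadsto x(w)+\infty\cdot\mathbf 1_B$. Since $x(u)\leadsto x'\ge x(w)$, the claim follows.

Now fix $k$. Working upward from the leaves, choose $j_u\ge k$ so that every finite configuration at least $x(u)\wedge j_u$ can reach one at least $x(u')\wedge j_{u'}$, for each child $u'$. Starting from the initial configuration, concatenate these runs along the tree. They witness $T\wedge k\le R(\mathsf A)$.

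The final assertion follows from Theorem 5.2 by enumerating deterministic oracle policies. □

## 9 Conclusions and remaining limits

A finite oracle description of noisy diagnosis does not require repeatable tests. When the library is finite and access is determined by past actions, one finite count tree gives the limiting terminal channels in every model. Its smallest form classifies the access rule, and domination between trees is the exact comparison order.

Theorem 4.3 gives no bound on the size of the tree, and Proposition 8.1 makes no efficiency claim. The exponents in (5) need not match. The results concern a fixed hidden state and conditionally independent readings. They do not characterize the consistency of one policy that runs forever.

## A Where the assumptions are needed

**Random or reading-dependent access.** Let $H=\{0,1\}$. On each use, a sensor fails permanently and visibly with probability $1/2$. Otherwise it returns $h$ with error probability $\epsilon\in(0,1/2)$. Reading until failure is optimal.

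The number of ones minus the number of zeros is sufficient. Each value $x\in\mathbb Z$ has positive probability $P_h(x)$, with likelihood ratio $((1-\epsilon)/\epsilon)^x$. At prior $\pi(1)=\alpha$, the limiting Bayes error is

$$
\sum_{x\in\mathbb Z}\min\{(1-\alpha)P_0(x),\ \alpha P_1(x)\}.
$$

The summands are concave, with corners at infinitely many distinct values of $\alpha$. The sum has all of these corners, whereas a polytope would give only finitely many. Failure can be modelled either as a random successor or as a reaction to a special reading. The polytope conclusion therefore extends to neither setting, even with two apparatus states.

**Infinitely many tests.** Allow one reading of one test $e_\theta$, where $\theta\in(0,1)$ is rational. Let it return one with probability $\theta^2$ under state zero and $\theta$ under state one. Every attainable pair $(x,y)=(Q(1\mid0),Q(1\mid1))$ satisfies $y\le\sqrt x$. Each $(\theta^2,\theta)$ is attainable and is an extreme point of the closure.

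**Worst-state distance on an infinite space.** Take a Bernoulli test with parameter $h\in[0,1]$. The law oracle computes $\mathbf 1\{h>1/2\}$, while every finite policy has a channel continuous in $h$. The distance in Theorem 5.2 therefore cannot in general be replaced by a supremum over states. Equation (1) does hold state by state.

**One ongoing policy.** The sealed battery of Section 1 and a freely repeatable test are both represented by a single node labelled $\infty$. Let the test be a noisy reading of a hidden bit. Free repetition admits a consistent ongoing policy. With the battery, the charge is chosen before any reading. For some $n$, a given policy therefore has a positive, state-independent probability of confining itself to at most $n$ readings. Its error cannot tend to zero. Two hidden states suffice for this gap, so the four-state minimum in [4, Proposition 6.3] depends on free repetition.
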